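# A short proof of the price of anarchy bounds for diversity-seeking swap games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the swap games of Li, Narayanan, Opatrny and Xu, agents of $t$ types occupy a connected graph and trade places to obtain more diverse neighborhoods. We give short, self-contained proofs of their price of anarchy bounds for general graphs, for $t\ge3$ types whose sizes differ by at most one. The tight examples live on one regular graph, and each assignment on it is given by a formula. For difference-seeking agents, one quadratic inequality replaces three estimates on colorful edges. On regular graphs it lowers the bound from $2$ to $(t+1)/(t-1)$ as the number of agents grows. One price of stability claim, for evenness with difference-seeking agents, is false as an exact equality. On our graph we prove it in the limit of large degree, and exactly for infinitely many degrees.

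## 1 Introduction

Schelling [11] observed that mild preferences for similar neighbors can separate a whole population. In the game-theoretic versions of his model, agents sit on the vertices of a graph and relocate when this raises their utility. In a *swap game*, two agents exchange places if both gain.

Li, Narayanan, Opatrny and Xu [7] asked what happens when agents want diversity instead. They considered three utilities: *binary* ($U_b$), *difference-seeking* ($U_\#$) and *variety-seeking* ($U_\tau$). Their main theorem [7, Theorem 4.1] concerns $t\ge3$ types of nearly equal size. For each utility, it gives asymptotically tight bounds on the price of anarchy: $t/(t-1)$ for the degree of integration, $t$ for neighborhood variety, and $t$ for evenness on regular graphs. Two companion results [7, Theorems 4.2 and 4.3] treat colorful edges and refined degrees of integration.

Most of the work in those proofs is in two places. Tightness uses a graph $G^*$ made of $t$ gadgets with edges removed and rewired, on which assignments are built gadget by gadget. The bounds on colorful edges count types at each utility level and add up the counts, using an integral estimate and separate ranges of $t$. This paper simplifies both steps.

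### 1.1 Our results

Throughout, the graph is connected, $t\ge 3$, and type sizes differ by at most one. We write $\delta$ and $\Delta$ for the minimum and maximum degree. Our Theorems 4.1–4.3 correspond to the theorems with the same numbers in [7].

(1) We prove the main theorem with a two-layer circulant graph $H$ in place of $G^*$. The optimal assignment is "position modulo $t$", and the bad equilibrium cuts the circle into $t$ arcs. For fixed $t$, tightness needs only $\delta\to\infty$ and $k=\omega(\delta)$ agents per type. The conditions in [7] also include $t\mid\delta-1$ and $k=\omega(\delta^2)$.

(2) For colorful edges under $U_\#$, one inequality gives the asymptotic bound $\frac{\Delta}{\delta}\cdot\frac{t+1}{t-1}$, which implies all three bounds of [7]. Under $U_\tau$, dropping one summation improves $O(\Delta/\min\{\delta,t^{1/3}\})$ to $O(\Delta/\min\{\delta,\sqrt t\})$.

(3) The price of stability for colorful edges is $1$ under all three utilities. We need neither the Hajnal–Szemerédi theorem nor the assumption $t\ge\Delta+1$.

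(4) The main theorem of [7] also states that the price of stability on $G^*$ is exactly $1$. For evenness under $U_\#$ this is false. For that pair we prove, on $H$ with $\delta\ge t$, the bound $1+2t/\delta$, and the value $1$ when $t\mid\delta+1$. For the other eight pairs of measure and utility we prove the value $1$ on $H$ for all $\delta\ge t$.

Our proof of the main theorem also applies to $G^*$ itself, except for the price of stability under $U_\#$, which we establish only on $H$. We do not treat the case $t=2$ or the separate results of [7] on cycles, cylinders and tori.

### 1.2 Related work

Strategic versions of Schelling's model were studied by Chauhan et al. [5] and Agarwal et al. [1], and the degree of integration comes from [2]. Bilò et al. [4] considered swaps with single-peaked utilities. Jump games with diversity-seeking and variety-seeking agents were analyzed in [10] and [9]. Kun et al. [6] obtained a tight price of anarchy of $t/(t-1)$ in a related game where each vertex chooses freely among $t$ colors.

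The closest work is [7], which contains the only earlier proof of these theorems known to us. Several ideas below come from that paper and are proved again here: the observation that only one type can be segregated, the potential function, the swap criterion for $U_\tau$, and the count $2s+1$ in Lemma 3.4. Our graph is a two-fold cover of the bipartite circulant used there as a gadget, and our bad equilibria have the same local structure as theirs. Lemma 3.3 uses the standard device of summing products of weights over oriented pairs; see for example Bar-Yehuda et al. [3]. That a maximizer of a potential is an equilibrium is also standard [8].

### 1.3 Organization of paper

Section 2 contains the definitions. Section 3 analyzes swaps and equilibria, Section 4 proves the efficiency bounds, and Section 5 discusses what remains open. The proof of Theorem 4.1 uses only Lemma 3.1, Corollary 3.2 and the construction that precedes it.

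## 2 Preliminaries

Let $G=(V,E)$ be a connected graph on $n\ge t\ge3$ vertices, with one agent at each vertex. The agents are *equitable*: each of the types $1,\dots,t$ has $k=\lfloor n/t\rfloor$ or $\lceil n/t\rceil$ agents. Put $\kappa=t\lceil n/t\rceil/n$. Then each type has at most $\kappa n/t$ agents, and $1\le\kappa<1+1/k\le2$.

Given an assignment of agents to vertices, let $n_i(v)$ be the number of neighbors of $v$ of type $i$. We say that $v$ *sees* type $i$ if $n_i(v)>0$. An edge is *colorful* if its ends have different types, and *monochromatic* otherwise. A vertex with no colorful edge is *segregated*.

### 2.1 Utility functions and diversity measures

Let $c(v)$ be the number of colorful edges at $v$, and let $s(v)$ be the number of types other than its own that $v$ sees. The agent at $v$ has the utilities
$$U_b=\min\{1,c(v)\},\qquad U_\#=c(v),\qquad U_\tau=s(v).$$
The letter $U$ stands for any of the three. A *move* is an exchange of two agents that strictly raises both utilities. Two agents of the same type would only exchange their utilities, so a move involves different types. An *equilibrium* is an assignment with no move.

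The diversity measures are as follows.

- The *degree of integration* $\mathrm{DOI}$ is the fraction of vertices that are not segregated. Its refinements $\mathrm{DOIC}(\ell)$ and $\mathrm{DOIT}(\ell)$ are the fractions with $c(v)\ge\ell$ and with $s(v)\ge\ell$.
- The number of *colorful edges* is $\mathrm{CE}=\frac12\sum_v c(v)$.
- The *neighborhood variety* is $\mathrm{NV}=\frac1n\sum_v s(v)$.
- The *evenness* is $\mathrm{EV}=1/\sum_v\sum_i n_i(v)^2$.

Every assignment satisfies
$$\mathrm{DOI}\le1,\qquad \mathrm{DOI}\le \mathrm{NV}\le t-1,\qquad \mathrm{DOI}\le 2\,\mathrm{CE}/n\le\Delta. \tag{2.1}$$
On a $\delta$-regular graph, each vertex also satisfies
$$\delta^2/t\le\sum_i n_i(v)^2\le\delta\max_i n_i(v)\le\delta^2. \tag{2.2}$$
Call $v$ *balanced* if its counts $n_i(v)$ differ by at most one. By convexity, these are exactly the integer counts with total $\delta$ that minimize the sum in (2.2).

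### 2.2 Price of anarchy and stability

For a measure $\mu$, the *price of anarchy* $\mathrm{PoA}(\mu,U,G)$ is the maximum of $\mu$ over all assignments divided by its minimum over equilibria. The *price of stability* $\mathrm{PoS}(\mu,U,G)$ divides by the maximum over equilibria instead. The minima of $\mathrm{DOIC}(\ell)$ and $\mathrm{DOIT}(\ell)$ over equilibria are written $\mathrm{wDoIC}(U,G,\ell)$ and $\mathrm{wDoIT}(U,G,\ell)$.

The social welfare (total utility) under $U_b$, $U_\#$ and $U_\tau$ is $n\,\mathrm{DOI}$, $2\,\mathrm{CE}$ and $n\,\mathrm{NV}$ respectively. The bounds below therefore include those for social welfare.

## 3 Existence of equilibrium

We first determine when two agents can move.

**Lemma 3.1.** *Let $u$ and $v$ have different types.*

*(1) If both are segregated, their exchange is a move under all three utilities. There are no other moves under $U_b$.*

*(2) Under $U_\tau$, their exchange is a move if and only if $s(u)=s(v)$ and each of $u,v$ sees its own type but not the other's.*

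*Proof.* (1) Two such vertices are not adjacent, and the exchange raises both utilities from $0$. Under $U_b$, only a segregated agent can gain.

(2) Under the stated conditions, $u$ and $v$ are not adjacent and both utilities rise by one.

Conversely, let $u,v$ have types $i,j$. After the exchange, every neighbor of $v$ has type $j$ or one of the $s(v)$ other types that $v$ saw before. So the newcomer at $v$ has utility at most $s(v)+1$. Equality requires that $v$ did not see $i$. In that case its neighborhood is unchanged, so equality also requires that it saw $j$. The same holds at $u$. A move raises the sum of the two utilities by at least two, which forces equality at both vertices. Both agents then gain only if $s(u)=s(v)$. ∎

**Corollary 3.2.** *Consider an assignment on a regular graph.*

*(1) If at most one type has monochromatic edges, it is an equilibrium under all three utilities.*

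*(2) If, for some integer $r$, every vertex has at most $r-1$ neighbors of its own type and at least $r$ of each other type, it is an equilibrium under $U_\#$.*

*Proof.* (1) Of any two agents of different types, one does not see its own type. That agent has the largest possible $U_b$ and $U_\#$, and Lemma 3.1(2) excludes a move under $U_\tau$.

(2) An agent who replaces one of another type finds at least $r-1$ neighbors of its own type, since only the agent itself can have left that neighborhood. So it does not gain. ∎

The next lemma gives all our remaining bounds for $U_\#$. Define the *deficit* of $v$ as $m(v)=\max\{0,\delta-c(v)\}$.

**Lemma 3.3.** *In an equilibrium under $U_\#$, any vertices $u,v$ of types $i\ne j$ satisfy*
$$n_i(v)\ge m(u)\quad\text{or}\quad n_j(u)\ge m(v). \tag{3.1}$$
*Consequently, the deficits of any $h$ vertices of distinct types add up to at most $2\delta h/(h+1)$.*

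*Proof.* One of the two agents, say the one at $u$, does not gain from the exchange. Its utility at $v$ would be at least $\delta-n_i(v)$. Hence $c(u)\ge\delta-n_i(v)$, which gives (3.1).

In either case of (3.1),
$$m(u)m(v)\le m(u)\,n_j(u)+m(v)\,n_i(v).$$
Let $M$ be the sum of the $h$ deficits and $Q$ the sum of their squares. Adding this inequality over all pairs of the $h$ vertices gives
$$\frac{M^2-Q}{2}\le\sum_v m(v)c(v)=\delta M-Q,$$
because $c(v)=\delta-m(v)$ whenever $m(v)>0$. Thus $M^2+Q\le2\delta M$. Since $Q\ge M^2/h$, the claim follows. ∎

We turn to $U_\tau$.

**Lemma 3.4.** *Let $1\le\ell\le\delta$ be an integer. In an equilibrium under $U_\tau$, at most $\ell^2$ types contain a vertex with $c(v)<\ell$.*

*Proof.* Such a vertex sees its own type and has $s(v)<\ell$. Take $h$ such vertices with distinct types and a common value $s(v)=s$. By Lemma 3.1(2), in each pair one vertex sees the type of the other. So $\binom h2\le hs$, that is, $h\le2s+1$. Finally, $\sum_{s=0}^{\ell-1}(2s+1)=\ell^2$. ∎

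**Theorem 3.5.** *Under each utility, every move raises $\mathrm{CE}$ by at least two. Hence an equilibrium is reached within $|E|/2$ moves, and every assignment maximizing $\mathrm{CE}$ is an equilibrium.*

*Proof.* A move at $u,v$ affects only edges at $u$ or $v$, and the edge $uv$, if present, stays colorful. Under $U_\#$, the change in $\mathrm{CE}$ is therefore the sum of the two gains. Under $U_b$ and $U_\tau$, Lemma 3.1 shows that each of $u,v$ has a monochromatic edge before the move and none after it. ∎

## 4 Efficiency at equilibrium

We begin with the graph used for the tight examples. Let $\delta\ge3$, let $k>8\delta$ be a multiple of $4$, and put $q=tk/4$. The vertices of $H$ are the triples $(p,x,y)\in\mathbb Z_q\times\{0,1\}^2$, whose entries are the *position*, *side* and *layer*. For $d=1,\dots,\delta$, join
$$(p,0,y)\quad\text{to}\quad\begin{cases}(p+d,\,1,\,1-y)&\text{if } d=\min\{t,\delta\},\\ (p+d,\,1,\,y)&\text{otherwise.}\end{cases}$$
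Then $H$ is $\delta$-regular on $n=tk$ vertices. It is connected, because the steps $d=1,2$ connect each layer and one step joins the layers.

Cut $\mathbb Z_q$ into $t$ equal arcs, numbered $1,\dots,t$ in cyclic order, and write $a$ for the arc containing $p$. A vertex is *inner* if its position is not among the first $\delta$ or last $\delta$ of its arc. In each arc, the fraction of vertices that are not inner is
$$\varepsilon=2t\delta/q=8\delta/k<1.$$
The neighbors of an inner vertex lie in its own arc, and the neighbors of any vertex lie in at most two arcs.

We use the following assignments, with residues taken in $\{1,\dots,t\}$.

| Assignment | Type of $(p,x,y)$ |
|---|---|
| $L_1$ | $p \bmod t$ |
| $L_2$ | $(p+y) \bmod t$ |
| $L_3$ | $(a+x) \bmod t$ |
| $W_z$, where $z$ is $x$ or $y$ | $t$ if $a=t$, and $\lceil (a+(t-1)z)/2\rceil$ otherwise |

Each has $k$ agents per type. For $L_1$ and $L_2$ this holds because $t\mid q$. In the others, each type receives two of the $2t$ equal classes given by arc and side, or by arc and layer.

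**Observation 1.** *Under $W_z$, an edge whose ends differ in $z$ is colorful unless both ends lie in arc $t$.*

*Proof.* Type $t$ occupies exactly arc $t$, so suppose the ends lie in arcs $a,a'<t$. Then $|a-a'|\le1$, and the two values of $a+(t-1)z$ differ by at least $t-2$. For $t\ge4$ this makes the types different. For $t=3$, the type outside arc $t$ is simply $1+z$. ∎

We can now prove the main theorem.

**Theorem 4.1.** *For equitable agents of $t\ge3$ types and each $U\in\{U_b,U_\#,U_\tau\}$, the following hold.*

*(1) On every connected graph $G$, $\mathrm{PoA}(\mathrm{DOI},U,G)<t/(t-1)$ and $\mathrm{PoA}(\mathrm{NV},U,G)<t$. If $G$ is regular, then $\mathrm{PoA}(\mathrm{EV},U,G)\le t$.*

*(2) Let $\delta\ge t$. On $H$, the assignment $W_x$ is an equilibrium under all three utilities. The optimal values of $\mathrm{DOI}$, $\mathrm{NV}$ and $\mathrm{EV}$, divided by their values at $W_x$, are at least*
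$$\frac{1}{1-1/t+2\varepsilon},\qquad \frac{t-1}{1-1/t+2\varepsilon},\qquad \frac{(1-\varepsilon)\,t}{1+t/\delta}.$$
*For fixed $t$, these tend to the three bounds in (1) as $\delta\to\infty$ and $k/\delta\to\infty$.*

*(3) Let $\delta\ge t$ and $\mu\in\{\mathrm{DOI},\mathrm{NV},\mathrm{EV}\}$. Then $\mathrm{PoS}(\mu,U,H)=1$ whenever $(\mu,U)\ne(\mathrm{EV},U_\#)$. Moreover $\mathrm{PoS}(\mathrm{EV},U_\#,H)\le1+2t/\delta$, and it equals $1$ if $t\mid\delta+1$.*

*Proof.* (1) By Lemma 3.1(1), all segregated vertices of an equilibrium have the same type. As $G$ is connected, some vertex of that type is not segregated. So at most $\lceil n/t\rceil-1<n/t$ vertices are segregated, and
$$\mathrm{DOI}>1-1/t. \tag{4.1}$$
The first two bounds now follow from (2.1), and the third follows from (2.2).

(2) Put $r=\lfloor\delta/t\rfloor\ge1$. The neighbors of a vertex at position $p$ have positions $p+1,\dots,p+\delta$ or $p-1,\dots,p-\delta$. So under $L_1$ every vertex has $r$ or $r+1$ neighbors of each type, and exactly $r$ of its own. Thus $L_1$ maximizes all three measures, with
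$$\mathrm{DOI}=1,\qquad \mathrm{NV}=t-1,\qquad 1/\mathrm{EV}\le n\delta(\delta/t+1).$$

Every edge changes the side. By Observation 1, only type $t$ has monochromatic edges under $W_x$, so $W_x$ is an equilibrium by Corollary 3.2(1). Every vertex sees at most two types. An inner vertex sees exactly one, which is its own type if it lies in arc $t$. Hence $W_x$ has
$$\mathrm{DOI}\le\mathrm{NV}\le1-1/t+2\varepsilon,\qquad 1/\mathrm{EV}\ge(1-\varepsilon)n\delta^2.$$
Dividing gives the three ratios.

(3) The optimum $L_1$ gives every agent the largest possible $U_b$ and $U_\tau$, so it is an equilibrium under both. If $t\mid\delta+1$, each vertex has $r$ neighbors of its own type and $r+1$ of every other. Then $L_1$ is also an equilibrium under $U_\#$, by Corollary 3.2(2).

For any $\delta\ge t$, passing from $L_1$ to $L_2$ changes the difference of types modulo $t$ only along the edges between layers, where it goes from $0$ to $\pm1$. Each vertex has one such edge. So under $L_2$ it has $r-1$ neighbors of its own type, and between $r$ and $r+2$ of every other. By Corollary 3.2(2), $L_2$ is an equilibrium under $U_\#$. It has $\mathrm{DOI}=1$ and $\mathrm{NV}=t-1$. By (2.2), its evenness is within a factor $t(r+2)/\delta\le1+2t/\delta$ of the optimum. ∎

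The next two remarks compare the theorem with its form in [7]. They are not used later.

**Remark 1 (the graph $G^*$).** Let $\delta=rt+1$, $2t\mid k$ and $k>4t\delta$. The graph $G^*$ is assembled from $t$ bipartite circulants on $\mathbb Z_{k/2}\times\{0,1\}$; we take its connecting matchings to join vertices of equal index. Use the index as the position, so that $q=k/2$. Every edge changes the side and shifts the position by at most $\delta$. Every vertex has $rt$ neighbors at consecutive positions and one more neighbor, so it is balanced under $L_1$. These are the facts needed for part (2) and for the $U_b$ and $U_\tau$ cases of part (3). Those statements therefore hold on $G^*$ too, with $\varepsilon=4t\delta/k$.

**Remark 2 (the exception in part (3) is necessary).** Let $\delta=rt+1$ with $t\ge4$ and $r\ge3$. On $H$, and on $G^*$ as in Remark 1, $L_1$ balances every vertex. Hence so does every assignment that maximizes $\mathrm{EV}$: each vertex has $r+1$ neighbors of one *surplus* type and $r$ of each other type.

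Suppose such an assignment is an equilibrium under $U_\#$. On each colorful edge, one end must have the surplus type of the other end. Otherwise, exchanging the ends would leave both agents with only $r-1$ neighbors of their own type, which is a move. So $\mathrm{CE}\le n(r+1)$. But $\mathrm{CE}\ge n(t-1)r/2>n(r+1)$, a contradiction. Thus $\mathrm{PoS}(\mathrm{EV},U_\#,\cdot)>1$ on both graphs, and this case of [7, Theorem 4.1(3)] fails as an exact equality.

We next consider colorful edges.

**Theorem 4.2.** *For equitable agents of $t\ge3$ types, every connected graph $G$ and each utility $U$, the following hold.*

*(1) $\mathrm{PoA}(\mathrm{CE},U,G)<\Delta t/(t-1)$. For $U_b$ this is tight on $H$ as $k\to\infty$ with $t$ and $\delta$ fixed.*

*(2) $\mathrm{PoA}(\mathrm{CE},U_\#,G)\le\dfrac\Delta\delta\cdot\dfrac{t+1}{t+1-2\kappa}$. The last factor tends to $\dfrac{t+1}{t-1}$ as $k\to\infty$.*

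*(3) $\mathrm{PoA}(\mathrm{CE},U_\tau,G)=O(\Delta/\min\{\delta,\sqrt t\})$, and it is at most $(1+o(1))\Delta/\delta$ when $t=\omega(\delta^2)$.*

*(4) $\mathrm{PoS}(\mathrm{CE},U,G)=1$.*

*Proof.* (1) The upper bound follows from (2.1) and (4.1).

On $H$, an edge leaving side $0$ in arc $a$ ends in arc $a$ or $a+1$ modulo $t$. Under $L_3$ its ends have types $a$ and either $a+1$ or $a+2$. As $t\ge3$, all edges are colorful, so the optimum has $2\,\mathrm{CE}/n=\delta$.

Under $W_y$, every vertex outside arc $t$ has a colorful edge to the other layer, by Observation 1. So $W_y$ is an equilibrium under $U_b$, by Lemma 3.1(1). An inner vertex has $c(v)=0$ in arc $t$ and $c(v)=1$ elsewhere. Hence $2\,\mathrm{CE}/n\le1-1/t+\varepsilon\delta$, and $\varepsilon\delta\to0$.

(2) In an equilibrium, apply Lemma 3.3 to a vertex of largest deficit from each type. This gives
$$\sum_{v\in V}m(v)\le\frac{\kappa n}{t}\cdot\frac{2\delta t}{t+1}.$$
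Since $c(v)\ge\delta-m(v)$, we get $2\,\mathrm{CE}/n\ge\delta\,(1-2\kappa/(t+1))$. Now use (2.1).

(3) By Lemma 3.4, every equilibrium has $2\,\mathrm{CE}/n\ge\ell\,(1-\kappa\ell^2/t)$ for each integer $1\le\ell\le\delta$. Taking $\ell=\delta$ gives the second claim. For $t\ge4$, taking $\ell=\min\{\delta,\lfloor\sqrt t/2\rfloor\}$ gives $2\,\mathrm{CE}/n\ge\ell/2$, and so the first claim. For $t=3$, use part (1).

(4) This is the last assertion of Theorem 3.5. ∎

Part (2) contains the three bounds of [7, Theorem 4.2(2)]. Its limit is at most $2\Delta/\delta$ for every $t\ge3$. It tends to $\Delta/\delta$ as $t\to\infty$, without the condition $t=\omega(\delta\log\delta)$. For $t\ge4$ the limit is at most $2\Delta/(\delta+\delta/5)$. This gives the bound $2\Delta/(\delta+\Omega(t^2/\delta-1))$ stated there for $\Omega(\sqrt\delta)\le t\le O(\delta)$.

The bounds on the refined degrees of integration follow from the same facts.

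**Theorem 4.3.** *Consider equitable agents of $t\ge3$ types on a connected graph $G$, and an integer $1\le\ell\le\delta$. For each utility, $\mathrm{wDoIC}(U,G,1)=\mathrm{wDoIT}(U,G,1)>1-1/t$. In addition:*

*(1) $\mathrm{wDoIT}(U_b,H,2)\le\mathrm{wDoIC}(U_b,H,2)\le\varepsilon$.*

*(2) $\mathrm{wDoIC}(U_\#,G,\delta/2)\ge1-\dfrac{\kappa}{t}$ and $\mathrm{wDoIC}(U_\#,G,\ell)\ge1-\dfrac{2\kappa\delta}{t(\delta-\ell+1)}$.*

*(3) $\mathrm{wDoIC}(U_\tau,G,\ell)\ge1-\kappa\ell^2/t$.*

*(4) On $H$, the assignment $L_3$ is an equilibrium under all three utilities, with $\mathrm{DOIC}(\delta)=1$ and $\mathrm{DOIT}(2)\le\varepsilon$.*

*Proof.* The first assertion is (4.1).

(1) Under $W_y$, every inner vertex has $c(v)\le1$.

(2) Two vertices of different types, both with $c(v)<\delta/2$, would violate (3.1). This gives the first bound. A vertex with $c(v)<\ell$ has deficit at least $\delta-\ell+1$. By Lemma 3.3, at most $2\delta/(\delta-\ell+1)$ types contain such a vertex.

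(3) This follows from Lemma 3.4.

(4) All edges are colorful, so Corollary 3.2(1) applies. Every inner vertex sees only one type. ∎

As $k\to\infty$, we have $\kappa\to1$ and $\varepsilon\to0$, and these bounds match or improve those of [7, Theorem 4.3]. Two qualifications left implicit there are necessary. The condition $\ell\le\delta$ is needed because $\mathrm{DOIC}(\ell)=0$ for $\ell>\delta$ on a regular graph. In part (4), $\mathrm{DOIT}(2)$ can vanish only in the limit: if all edges of a connected graph are colorful and each vertex sees one type, then only two types occur.

## 5 Conclusions and Discussion

For equitable agents of at least three types, the general bounds of [7] follow from one swap criterion, two short counting arguments and explicit assignments on one graph.

The shorter proof also narrows a gap left open in [7]. As $k\to\infty$, the worst price of anarchy for colorful edges under $U_\#$ on regular graphs lies between $t/(t-1)$ and $(t+1)/(t-1)$. The lower bound compares $L_3$ with $W_x$, in which a fraction at least $(1-\varepsilon)/t$ of the vertices is segregated. We do not know the exact value. It would also be interesting to determine whether $\sqrt t$ is the right order in Theorem 4.2(3).
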